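# Boltzmann Meets Turing: Convergence of Noisy Routing at a Fixed Temperature Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boltzmann routing minimizes a convex power consumption function using noisy prices. If the network has a strict optimum, the scheme is known to converge to it when the inverse temperature is small enough. We show that this sufficient condition cannot be sharpened into an algorithmic test. Fix any positive rational inverse temperature and noise level. No algorithm, given a network and its initial scores, can distinguish convergence with probability at least $0.99$ from convergence with probability at most $0.01$. This holds with two paths per source, a strict optimum, linear costs with capacity penalties, and independent Brownian noise of equal intensity on all links. On such networks the long-term average consumption may have no limit, and the time to approach the optimum has no computable bound. Under heating, with inverse temperature of order $t^{-a}$ and $0<a<1/2$, the limiting route of a given source remains undecidable on networks with many optima. The proofs show that unbiased noise, acting against link capacities, lets the network run an arbitrary program.

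**Index Terms:** Boltzmann routing; capacity constraints; fluctuations; optical networks; undecidability.

## I. Introduction

A large optical network cannot be steered from one place, and the prices that its nodes observe are noisy. The Boltzmann routing scheme of Mertikopoulos, Moustakas and Tzanakaki [1] addresses both difficulties. Each source accumulates the marginal-cost prices of its paths and splits its traffic according to a Boltzmann distribution with inverse temperature $\eta$. Since consumption is convex in the flows, the noiseless scheme reaches an optimum. Under Brownian noise, the average consumption approaches its minimum if $\eta$ decreases slowly to zero [1, Thm. 2]. If the optimum is strict, the flows themselves converge almost surely for a sufficiently small constant $\eta$ [1, Thm. 3].

Global convergence results of this type also appear in [2] for replicator routing and in [3] for mirror descent, again with a smallness condition. Recent work describes the stable states of noisy regularized learning in finite games [4] and its concentration in strongly monotone games [5]. One would like to complete the picture with a criterion that says whether a given convex network converges at a given temperature.

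In this paper we show that no computable criterion exists. From any counter machine, we build a network in the cost model of [1], with a strict optimum and prescribed initial scores. With high probability, Boltzmann routing converges to the optimum if the machine halts. If it does not halt, even the average consumption fails to converge. A variant of the network, with many optima, keeps computing under the heating schedules $\eta\sim t^{-a}$ for $a<1/2$. This range of exponents is sharp, apart from its endpoint.

The closest earlier result is that of Andrade, Frongillo and Piliouras [6], who showed that the deterministic replicator dynamics of matrix games are Turing complete. This cannot happen in a game with a convex potential, where those dynamics converge. Complex behavior is also known to arise from large discrete steps [7] or from a designed sequence of losses [8]. Stability is undecidable for constrained random walks [9] and signed Hawkes processes [10], where the program can be written directly into the transition rules.

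Here, time is continuous, the objective is fixed and convex, and the noise is additive and unbiased. *The noise is what makes computation possible.* This contrasts with [11], where noise restores the computability of invariant measures. That result concerns compact state spaces, whereas routing scores are unbounded.

Our main tool is a *motor*: a source that fluctuates between two capacity limits. It lets some sources push others with no net force in return. The idea is related to transport by state-dependent diffusion [12]. To program the motors, we use rate-independent rules and a three-stage inhibitory clock, as Calabrese and Doty [13] do for chemical reaction networks. Their rules are exact, while ours carry unbounded errors, so we also need an encoding that outgrows the noise.

### Paper outline

Section II presents the model. Section III constructs the motors and the program that they run. Section IV contains our main results, and Section V concludes. The longer proofs are given in the appendices.

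## II. System Model and Problem Formulation

### A. Networks and energy consumption

We use the model of [1]. Each source $s$ of a finite graph splits a demand $\rho_s>0$ over a prescribed set of paths. The path flows $x$ induce link loads $w_e$, and the total consumption is $C(x)=\sum_e c_e(w_e)$, with minimum $C^*$.

Fix a nondecreasing, left-continuous function $\chi\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/8,\infty)$. A link with capacity $L_e>0$ and base slope $B_e\in(0,3)$ has price and consumption

$$
\pi_e(w)=B_e+(3-B_e)\,\chi(w-L_e),\qquad c_e(w)=\int_0^w\pi_e .\tag{1}
$$

These costs are convex and increasing. For $\chi=\mathbf 1_{(0,\infty)}$ they are the $\varepsilon$-adjusted linear costs of [1] with $\varepsilon=1/3$. Other rational values of $\varepsilon$ amount to a change of price units. A smooth $\chi$ gives smooth costs, and all our results hold for every choice of $\chi$.

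The price $\pi_\alpha$ of a path is the sum of its link prices. An optimum $x^*$ is *strict* if every source has a unique cheapest path at $x^*$. It is then the only optimum.

A *two-path network* has costs (1), rational data, and two edge-disjoint paths per source, labeled $0$ and $1$. We also require each path to contain an edge used by no other path.

### B. Boltzmann routing under uncertainty

Let $W_e$ be independent standard Wiener processes and let $\sigma>0$. The scores and flows of the paths $\alpha$ of source $s$ obey

$$
dY_\alpha=\pi_\alpha(X)\,dt+\sigma\sum_{e\in\alpha}dW_e,\qquad
X_\alpha=\rho_s\frac{e^{-\eta Y_\alpha}}{e^{-\eta Y_{s,0}}+e^{-\eta Y_{s,1}}}.\tag{SBR}
$$

We take $\eta(t)=\eta_0(1+t)^{-a}$ with $\eta_0>0$ and $0\le a<1$. The parameters $\sigma,\eta_0,a$ and the error probability $\delta\in(0,1/2)$ are rational throughout. We write $\bar C(t)=t^{-1}\int_0^tC(X(t'))\,dt'$.

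Put $y_s=Y_{s,0}-Y_{s,1}$. The flow on path $1$ is then $x_s=\rho_s/(1+e^{-\eta y_s})$. The vector $y$ solves an equation with bounded measurable drift and constant, nondegenerate diffusion matrix. Such an equation has a pathwise unique strong solution [14].

### C. Counter machines

A *counter machine* $\mathcal M$ has finitely many instructions and two counters $N_1,N_2$, both initially zero. Instruction $l$ tests counter $i(l)$. The outcome is $\varsigma=+$ if the counter is positive and $\varsigma=-$ if it is zero. Depending on $(l,\varsigma)$, the machine adds $-1$, $0$ or $1$ to that counter, never making it negative. It then moves to a specified instruction or halts. Whether a counter machine halts is undecidable [15].

## III. Routing Rules Driven by Noise

### A. Wiring a network

We specify networks through their shared links. Give each source a demand $\rho_s$ and a *gap* $\Delta_s\in[0,1]$. Give each shared link a capacity $L_e$, a *premium* $P_e\in(0,1]$, and signs $A_{es}\in\{-1,0,1\}$. The link is to lie on path $1$ of $s$ if $A_{es}=1$, on path $0$ if $A_{es}=-1$, and on neither otherwise. We call $w_e-L_e$ its *excess* and write $\chi_e=\chi(w_e-L_e)$.

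**Lemma 1.** *Any such rational data are realized by a two-path network in which*

$$
dy_s=-\Big(\Delta_s+\sum_eA_{es}P_e\chi_e\Big)dt+dM_s,\tag{2}
$$

$$
C(x)=\mathrm{const}+\sum_s\Delta_sx_s+\sum_eP_e\int_0^{w_e-L_e}\chi .\tag{3}
$$

*The sums over $e$ run over shared links. If $s$ uses $k_s$ shared links, then $M_s$ is a Brownian motion with variance $6(k_s+1)\sigma^2$ per unit time.*

*Proof.* Draw the shared links as vertex-disjoint edges with $B_e=3-P_e$. Whenever a path uses a shared link, give the source's other path a private edge with the same base slope. String each path together with $k_s+1$ private two-edge connectors of slope $1$. End path $0$ with a private edge of slope $1$, and path $1$ with one of slope $1+\Delta_s$.

Private edges get capacity $\rho_s$, which is never exceeded. Each path has $3(k_s+1)$ edges, and the base prices of the two paths differ by $\Delta_s$. ∎

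### B. Rule systems

A *rule system* has finitely many real variables $z_j$ and finitely many rules. Rule $r$ has a *guard* $g_r$ and an *effect* $\nu_r$. Both are vectors with entries in $\{-1,0,1\}$, and we require $g_{rj}\nu_{rj}\le0$. The rule reads: while $g_{rj}z_j>0$ for all $j$ with $g_{rj}\ne0$, move $z$ in the direction $\nu_r$.

The network will obey these rules only approximately and at imprecise speeds. Write $f[I]$ for the increment of $f$ over an interval $I$.

**Definition 1.** A *run* with parameters $(\mu,\gamma,\Gamma,R)$ consists of continuous functions $z_j$ and continuous nondecreasing functions $Q_r$ on $[R,\infty)$. For every interval $I=[\theta',\theta'']$, with $E=\Gamma(\theta'')^\gamma$, they must satisfy:

- **(R1)** $\big|z_j[I]-\sum_r\nu_{rj}Q_r[I]\big|\le E$.
- **(R2)** $Q_r[I]\le\mu|I|+E$.
- **(R3)** $Q_r[I]\ge|I|-E$ if, throughout $I$, $g_{rj}z_j\ge E$ for all $j$ with $g_{rj}\neq0$.
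- **(R4)** $Q_r[I]\le E$ if, at each time in $I$, $g_{rj}z_j\le0$ for some $j$ with $g_{rj}\ne0$.

We say that rule $r$ *fires* the amount $Q_r[I]$ during $I$.

### C. Motors

Let $n\ge1$ be the largest number of variables involved in one rule, and put $\rho=2n+2$. Each variable $j$ becomes a source with demand $1$. Each rule $r$ becomes a source with demand $\rho$, called its *motor*. All gaps are zero. Each rule also receives two shared links of premium $1$:

| Link | Sign for motor $r$ | Sign for variable $j$ | Capacity |
|---|---|---|---|
| floor | $-1$ | $g_{rj}$ | $\rho+\lVert g_r\rVert_1-\frac12$ |
| ceiling | $+1$ | $-(g_{rj}+\nu_{rj})$ | $\rho-1$ |

All other signs are zero. Define the guard's *defect*

$$
D_r=\sum_{j:\,g_{rj}=1}(1-x_j)+\sum_{j:\,g_{rj}=-1}x_j .
$$

If $U_r\in[0,n]$ denotes the flow of the variables through the ceiling, then

$$
\text{floor excess}=\tfrac12-x_r-D_r,\qquad
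\text{ceiling excess}=x_r+U_r-(\rho-1).\tag{4}
$$

Let $F_r(t)$ and $Q_r(t)$ be the integrals of $\chi_e$ over $[0,t]$ for the floor and the ceiling, respectively.

When the guard holds, the motor is confined between the two limits, and noise drives it against both. When the guard fails, the floor disappears, the motor's score wanders to negative values, and the pressure on the ceiling stops. In both cases the two pressures balance. A guard variable that the rule does not move lies on both links with opposite signs, so it controls the pressure without feeling it.

**Proposition 1.** *Let $0\le a<1/2$. Fix a rational $\zeta\in(1/2,1-a)$ and set*

$$
\gamma=\frac{\zeta}{1-a},\qquad \mu=\big\lceil8(1+24\sigma^2\eta_0)\big\rceil .\tag{5}
$$

*From a rule system and $\delta$, one can compute rationals $p\in(0,1/\eta_0)$ and $\Gamma$ with the following property. Let $R\ge1$, and take any initial scores with $|y_r(0)|\le1$ for all motors. With probability at least $1-\delta$, the functions $z_j=y_j$ and $Q_r$ form a run with parameters $(\mu,\gamma,\Gamma,R)$ in the time variable*

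$$
\theta=R+p\int_0^t\eta .
$$

The proof is in Appendix A. It is essential below that $\mu$ and $\gamma$ do not depend on the rule system.

### D. Programming the motors

Given $\mu$ and $\gamma$ from (5), fix rationals $\gamma<\beta<\beta'<1$ and integers $K,\Lambda$ with

$$
K\ge2\mu^2,\qquad(60\mu^2K)^{\beta'}\le K/2,\qquad\Lambda=20\mu K.\tag{6}
$$

We execute instruction $l$ of $\mathcal M$ in three *states*: $(l,0)$, then $(l,1)$, then $(l,2,\varsigma)$, where $\varsigma$ is the test outcome. The second index is the state's *stage*, counted modulo $3$. The computation visits states $q_0,q_1,\dots$, and $q_k$ has stage $k\bmod3$.

The variables of the rule system are:

- a *token* $z_q$ for each state $q$;
- the *cells* of four registers $b\in\{1,2\}\times\{+,-\}$, where each register has three banks, one per stage, of $4K$ cells each;
- a *comparator* $T$;
- any positive number of *keepers* and any number of *lamps*, which serve as outputs.

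Let $G_q$ be the guard "$z_q>0$, and $z_{q'}<0$ for every $q'$ of the preceding stage." Define multipliers $m_q(b)=K$, with two exceptions. If $q=(l,2,\varsigma)$ increments counter $i$, then $m_q(i,+)=4K$. If it decrements counter $i$, then $m_q(i,-)=4K$. The rules are as follows.

1. **Leak.** Each token, keeper and lamp is lowered by a rule with empty guard.
2. **Handover.** For each non-halting state $q$ of stage $0$ or $2$, there are $\Lambda$ copies of "if $G_q$, raise the next state's token." For $q=(l,1)$ and each $\varsigma$, there are $\Lambda$ copies of "if $G_q$ and $\varsigma T>0$, raise $z_{(l,2,\varsigma)}$."
3. **Transfer.** For each state $q$, register $b$, and cell $z$ in the bank of $b$ for the stage of $q$, there is the rule "if $G_q$ and $z>0$, lower $z$ and raise the first $m_q(b)$ cells of the next bank of $b$." If $q=(l,0)$ and $b=(i(l),\varsigma)$, this rule also moves $T$ in direction $\varsigma$.
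4. **Reset.** For each $q$ of stage $2$, there are the rules "if $G_q$ and $T>0$, lower $T$" and "if $G_q$ and $T<0$, raise $T$."
5. **Pump.** For each state $q$ and keeper $z$, there are $2\mu$ copies of "if $G_q$, raise $z$." Each lamp has the same rules, but only for $q$ of stage $0$.

The rule size $n$ does not depend on the number of keepers or lamps.

The *standard start* at scale $R$ has $z_{q_0}=\Lambda R$, all other tokens and all lamps at $-R$, and all keepers at $R$. The first cell of bank $0$ holds $R/2$ in each register $(i,+)$ and $R$ in each register $(i,-)$. All other variables are $0$, as are the motors' scores in the network.

Counter $N_i$ is stored as the ratio $4^{N_i}/2$ between the contents of registers $(i,+)$ and $(i,-)$. A transfer multiplies a register's content by $m_q(b)$, whatever its speed. The contents grow so quickly that the relative errors are summable.

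**Proposition 2.** *From this rule system and $\Gamma$, one can compute $R_0$ with the following property. Consider a run with $R\ge R_0$ whose variables begin within $1$ of the standard start. There are consecutive phases $[\theta_k,\theta_{k+1}]$, one for each $q_k$, with $\theta_0=R$ and $\theta_{k+1}\ge4K\theta_k$, such that:*

*(i) Every keeper is at least $\theta/4$ at every time $\theta$ of every phase.*

*(ii) On $[\theta_{k+1}/2,\theta_{k+1}]$, the lamps are positive if $q_k$ has stage $0$. If $q_k$ has stage $1$, they are at most $-\theta_k$ there, and their pump rules fire $O(\theta_k^\beta)$.*

*(iii) If $\mathcal M$ halts and the last phase ends at $\theta_*$, all tokens are at most $-\theta_*^\beta$ at that time. Moreover, every keeper satisfies $\limsup_{\theta\to\infty}z(\theta)/\theta\le-1$.*

The proof is in Appendix B.

## IV. Convergence Analysis

We begin with a constant temperature, the setting of [1, Thm. 3].

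**Theorem 1.** *Fix rational $\eta,\sigma>0$ and $\delta\in(0,1/2)$. From any counter machine $\mathcal M$, one can compute a two-path network with a strict optimum $x^*$, and a rational vector $y^0$. Whenever $\|y(0)-y^0\|_\infty\le1$, the following holds under (SBR) with probability at least $1-\delta$.*

*(a) If $\mathcal M$ halts after executing $N$ instructions, then $X(t)\to x^*$, but $\|X(t)-x^*\|_\infty\ge1/2$ for all $t\le2^N$.*

*(b) If $\mathcal M$ does not halt, then*

$$
C^*<\liminf_{t\to\infty}\bar C(t)<\limsup_{t\to\infty}\bar C(t).
$$

The proof is in Appendix C. Its main difficulty is that a strict optimum requires positive gaps, and the resulting drifts would erase the counters. We cancel these drifts with extra links that the keepers hold above capacity for as long as the machine runs.

**Corollary 1.** *Fix $\eta,\sigma,\delta$ as above. Consider instances consisting of a two-path network with a strict optimum and rational initial scores.*

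*(a) No algorithm distinguishes the instances with $\mathbb P(X(t)\to x^*)\ge1-\delta$ from those with $\mathbb P(X(t)\to x^*)\le\delta$.*

*(b) No total computable function of the instance bounds, on all instances of the first kind, the median of $\inf\{t:\|X(t)-x^*\|_\infty<1/2\}$.*

*Proof.* An algorithm as in (a) would decide halting. A bound as in (b) would give a computable bound on the running time of every halting machine, which would also decide halting. ∎

The failure of averaging does not require special initial scores.

**Corollary 2.** *For all rational constants $\eta,\sigma>0$, there is a two-path network with a strict optimum on which, from every initial condition, $\bar C(t)$ has no limit with positive probability.*

*Proof.* Apply Theorem 1 to a machine that never halts. The drift of $y$ is bounded, so by Girsanov's theorem the law of $y(1)$ is equivalent to a nondegenerate Gaussian law. Hence $\|y(1)-y^0\|_\infty\le1$ with positive probability, and the Markov property applies. ∎

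These results are consistent with [1, Thm. 3]. Each of our networks converges once $\eta$ is small enough, but the given $\eta$ lies outside that range.

We next turn to heating. If $0<a<1$, then $\bar C(t)\to C^*$ by [1, Thm. 2], so consumption becomes predictable. The routes need not be, even though $\eta(t)\to0$.

**Theorem 2.** *Fix rational $\eta_0,\sigma>0$, $a\in[0,1/2)$ and $\delta\in(0,1/2)$. From any counter machine $\mathcal M$, one can compute a two-path network with a continuum of optima, rational initial scores, and a source $s$ of unit demand. With probability at least $1-\delta$, we have $x_s(t)\to0$ if $\mathcal M$ halts, and $x_s(t)\to1$ otherwise.*

The exponent $1/2$ arises because a motor's total push grows like $t^{1-a}$, while the noise grows like $t^{1/2}$. A standard regularization argument shows that Theorem 2 cannot extend past this exponent.

**Proposition 3.** *Let $1/2<a<1$. On every two-path network and from any initial scores, $X(t)$ converges almost surely to the minimizer of $h(x)=\sum_\alpha x_\alpha\log x_\alpha$ over the set of optima.*

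Both results are proved in Appendix D.

## V. Conclusions and Perspectives

Convexity determines the long-term behavior of noiseless Boltzmann routing. Under unbiased noise at a fixed temperature, it no longer does: capacity limits turn fluctuations into directed forces, and these suffice for universal computation. Convergence theorems in this regime must therefore restrict the networks or settle for sufficient conditions.

Our networks are large and built for the purpose, and we make no claim about typical topologies. The undecidability statements treat the initial scores as input and concern high-probability convergence. We have not determined whether almost sure convergence from *all* initial scores is decidable. The critical schedule $a=1/2$ is also left open.

## Appendix A. Analysis of the Motors

*Proof of Proposition 1.* All motors have the same noise variance $\kappa^2=18\sigma^2$. For later use, we rely only on $0<\kappa^2\le24\sigma^2$. Put

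$$
H=\lceil\log(8\rho)\rceil,\qquad p=\frac{\kappa^2}{4H(1+\kappa^2\eta_0)} .
$$

Then $p\eta_0<1$. Since $\rho\ge4$, we also have $H/4\le\log(2\rho-1)$. By (2),

$$
dy_r=dF_r-dQ_r+dM_r,\tag{A.1}
$$

$$
dy_j=\sum_r\nu_{rj}\,dQ_r-\sum_rg_{rj}\,(dF_r-dQ_r)+dM_j.\tag{A.2}
$$

By (4), $Q_r$ increases only when $x_r>\rho/2$, that is, when $y_r>0$. Likewise, $F_r$ increases only when $x_r<1/2$, which implies $\eta y_r<-H/4$. The drift of $y_r$ therefore never points away from zero. Considering the last zero of $y_r$ before time $t$, if there is one, gives

$$
|y_r(t)|\le1+2\max_{t'\le t}|M_r(t')|.\tag{A.3}
$$

**The good event.** Define $\psi_1,\psi_2$ by $\psi_1(0)=\psi_2(0)=0$ and

$$
\psi_1'(u)=\max\{-1,\min\{1,u/H\}\},\qquad
\psi_2'(u)=\max\{0,\min\{1,1+4u/H\}\}.
$$

Consider the finitely many martingales $M_s$ and $\int\psi_i'(\eta y_r)\,dM_r$. Each such martingale $\xi$ has quadratic variation at most $ct$, for a known $c$. It therefore satisfies the exponential inequality [16]

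$$
\mathbb P\Big(\max_{t'\le t}|\xi(t')|\ge u\Big)\le2e^{-u^2/(2ct)}.
$$

Apply this on the ranges $2^i\le1+t\le2^{i+1}$ and sum over $i\ge0$. Since $\zeta>1/2$, we can compute $\Gamma_0$ such that, with probability at least $1-\delta$, all these martingales satisfy $|\xi(t)|\le\Gamma_0(1+t)^\zeta$ for all $t$.

We work on this event. Fix a time interval $I=[t_1,t_2]$. Let $\mathrm{err}$ denote any quantity whose absolute value is at most a computable multiple of $(1+t_2)^\zeta$, where the multiple does not depend on $I$, $R$ or the initial scores. Since $\theta(t)\ge p\eta_0(1+t)^{1-a}$, every such quantity is $O(\theta(t_2)^\gamma)$.

**Properties (R1) and (R4).** Equations (A.1) and (A.3) give

$$
F_r[I]-Q_r[I]=\mathrm{err}.\tag{A.4}
$$

Together with (A.2), this proves (R1). Under the hypothesis of (R4), we have $D_r\ge1/2$ throughout $I$. Hence $F_r[I]=0$, and (A.4) proves (R4).

**A pressure identity.** Let $\psi\in\{\psi_1,\psi_2\}$ and $\Psi=\psi(\eta y_r)/\eta$. Itô's formula applies because $\psi'$ is Lipschitz [16, Ch. VI]. It gives

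$$
d\Psi=\psi'(\eta y_r)\,dy_r+\frac{\kappa^2\eta}{2}\psi''(\eta y_r)\,dt
+\frac{\dot\eta}{\eta}\big(y_r\psi'(\eta y_r)-\Psi\big)dt .
$$

Here $|\Psi|\le|y_r|$ and $|\dot\eta/\eta|\le1/(1+t)$. Using (A.1) and (A.3), we obtain

$$
\int_I\psi'(\eta y_r)\,(dQ_r-dF_r)=\frac{\kappa^2}{2}\int_I\eta\,\psi''(\eta y_r)\,dt+\mathrm{err}.\tag{A.5}
$$

**Property (R2).** Take $\psi=\psi_2$. Its derivative is $1$ where $Q_r$ increases and $0$ where $F_r$ increases. Thus

$$
Q_r[I]\le\frac{2\kappa^2}{H}\int_I\eta+\mathrm{err}\le\mu\,\theta[I]+\mathrm{err}.
$$

**Property (R3).** Since $a<\zeta$, we may choose $\Gamma$ so that $\Gamma\theta(t)^\gamma\ge H/\eta(t)$ for all $t$. The hypothesis of (R3) then gives $D_r\le ne^{-H}\le1/4$ on $I$.

If $|\eta y_r|\ge H$, then $x_r\le1/8$ or $x_r\ge\rho-1/8$. By (4), one of the two links then has $\chi_e=1$. Taking $\psi=\psi_1$ in (A.5) therefore yields

$$
(F_r+Q_r)[I]\ge\frac{\kappa^2}{2H}\Big(\int_I\eta-\eta_0\,(F_r+Q_r)[I]\Big)+\mathrm{err}.
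$$

Rearranging and using (A.4), we get $Q_r[I]\ge p\int_I\eta+\mathrm{err}=\theta[I]+\mathrm{err}$. It remains to take $\Gamma$ large enough to cover all the error terms. ∎

## Appendix B. Simulation of Counter Machines

*Proof of Proposition 2.* Constants in $O(\cdot)$ are computable from the rule system and $\mu,\gamma,\Gamma$. They do not depend on $k$ or $R$. We take $R$ large enough to absorb lower powers of $\theta_k\ge R$ into higher ones. There are finitely many such requirements, all independent of $k$, so the threshold $R_0$ is computable.

Define the ideal register contents by $\bar S_{(i,+)}(0)=R/2$, $\bar S_{(i,-)}(0)=R$ and $\bar S_b(k+1)=m_{q_k}(b)\bar S_b(k)$. Then

$$
\tfrac12RK^k\le\bar S_b(k)\le R(4K)^k,\qquad
\frac{\bar S_{(i,+)}(k)}{\bar S_{(i,-)}(k)}=\frac{4^{N_i}}2,\tag{B.1}
$$

where $N_i$ is the counter value on entering $q_k$. Tokens and lamps are lowered only by their leaks. By (R1) and (R2), they are therefore always at least $-2\mu\theta$.

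We prove by induction that the following statements hold at time $\theta_k$.

- **(I1)** $R(4K)^k\le\theta_k\le R(60\mu^2K)^k$.
- **(I2)** $\Lambda\theta_k/4\le z_{q_k}\le2\mu\Lambda\theta_k$, and all other tokens are at most $-\theta_k^\beta$.
- **(I3)** Cells of the current bank, $k\bmod3$, are at least $-\theta_k^{\beta'}$. All other cells have absolute value at most $\theta_k^{\beta'}$. The sum $S_b$ of the current bank of $b$ is positive and satisfies $|\log(S_b/\bar S_b(k))|\le(1-2^{-k-1})/20$.
- **(I4)** $|T|\le\theta_k$. In stage $0$, $|T|\le\theta_k^{\beta'}$. In stage $1$, $\varsigma T\ge\theta_k^{\beta'}$, where $\varsigma$ is the correct test outcome.
- **(I5)** Keepers are at least $\theta_k/2$, and lamps are at most $3\mu^2\theta_k$.

They hold for $k=0$. Assume that they hold for $k$, and put

$$
\Theta=3\mu\Lambda\theta_k=60\mu^2K\theta_k,\qquad\omega=\Theta^\beta .
$$

On $[\theta_k,\Theta]$, the errors in (R1)–(R4) are $O(\theta_k^\gamma)$, which we abbreviate to $o(\omega)$. Note that $\omega$ is a constant multiple of $\theta_k^\beta$, so it is negligible compared with $\theta_k^{\beta'}$.

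**Step 1: Only the rules of $q_k$ and the leaks act.** Call a token *idle* if it is neither $z_{q_k}$ nor $z_{q_{k+1}}$. If $q_k$ is a halting state, every token except $z_{q_k}$ is idle. In either case, all tokens of the preceding stage are idle.

Let $\tau$ be the first time in $[\theta_k,\Theta]$ at which one of the following happens: $z_{q_k}=\omega$; an idle token reaches $0$; or the stage is $1$ and $T=0$. Put $\tau=\Theta$ if there is no such time.

On $[\theta_k,\tau]$, every guard $G_q$ with $q\ne q_k$ fails. For $q=q_{k+1}$, this is because $z_{q_k}>0$. In stage $1$, the handover guard for the wrong outcome also fails. By (R4), all these rules fire $o(\omega)$. Consequently, on this interval:

- in stage $1$, $T$ moves by $o(\omega)$;
- each idle token is at most $-\theta_k^\beta-(\theta-\theta_k)+o(\omega)$;
- $z_{q_k}$ falls at a rate between $1$ and $\mu$, up to an error $o(\omega)$.

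Hence $z_{q_k}(\tau)=\omega$. By (I2), the length $\lambda=\tau-\theta_k$ satisfies

$$
5K\theta_k-O(\omega)\le\lambda\le2\mu\Lambda\theta_k .
$$

The same estimates show that $G_{q_k}$ and the correct handover guard hold on $[\theta_k,\tau]$ with the margin required by (R3).

**Step 2: Handover.** Set $\theta_{k+1}=\tau+3\omega$. Then $5K\theta_k\le\theta_{k+1}\le\Theta$ and $\lambda\ge\frac34\theta_{k+1}$, which gives (I1).

On $[\tau,\theta_{k+1}]$, every rule fires $O(\omega)$ and every variable moves by $O(\omega)$. The idle tokens start this interval below $-\lambda$, so they remain below $-\omega$. The guards of all rules that raise $z_{q_k}$ therefore still fail, and

$$
z_{q_k}(\theta_{k+1})\le\omega-3\omega+o(\omega)\le-\omega\le-\theta_{k+1}^\beta .
$$

If there is a next state, its token starts in $[-2\mu\theta_k,0]$. During the phase it gains between $(\Lambda-\mu)\lambda-O(\omega)$ and $\mu\Lambda\lambda+O(\omega)$. It thus ends in $[\Lambda\theta_{k+1}/4,\,2\mu\Lambda\theta_{k+1}]$. This proves (I2).

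**Step 3: Registers.** We use the following observation. Suppose that $z(\theta_k)\le2\theta_k$, and that $z[I]\le-|I|+o(\omega)$ on every interval $I\subseteq[\theta_k,\tau]$ on which $z\ge\omega$. Then

$$
z(\tau)\le2\omega.\tag{B.2}
$$

Indeed, $z$ cannot stay above $\omega$ throughout, because $\lambda>3\theta_k$. If $z(\tau)>\omega$, apply the hypothesis from the last time at which $z=\omega$.

Let $z$ be a cell in the current bank of register $b$. By (I1), (I3) and (B.1), it starts below $S_b+4K\theta_k^{\beta'}\le2\theta_k$. Its transfer rule satisfies (R3) while $z\ge\omega$, so (B.2) applies. On intervals where $z\le0$, it moves by $o(\omega)$, by (R4). Hence $z(\tau)\ge-\theta_k^{\beta'}-\omega$.

By (R1), its transfer rule has therefore fired $z(\theta_k)+O(\theta_k^{\beta'})$. Summing over cells, the next bank of $b$ has total content

$$
m_{q_k}(b)\,S_b+O(\theta_k^{\beta'})\tag{B.3}
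$$

at time $\theta_{k+1}$.

Up to errors $O(\omega)$, cells of the next bank only rise, and cells of the third bank do not move. All the individual cell bounds in (I3) thus hold at $\theta_{k+1}$ with $2\theta_k^{\beta'}$, which is at most $\theta_{k+1}^{\beta'}$.

Finally, (6), (I1), (I3) and (B.1) give

$$
\theta_k^{\beta'}\le R^{\beta'}(K/2)^k,\qquad S_b\ge RK^k/3.\tag{B.4}
$$

The error in (B.3) therefore changes the logarithm of the content by $O(R^{\beta'-1}2^{-k})$. For large $R$ this is at most $2^{-k-2}/20$, which proves (I3).

**Step 4: Comparator.** In stage $0$, let $i$ be the tested counter. Step 3 gives

$$
T(\theta_{k+1})=S_{(i,+)}-S_{(i,-)}+O(\theta_k^{\beta'}).
$$

The ratio $S_{(i,+)}/S_{(i,-)}$ is at most $e^{1/10}/2<2/3$ if $N_i=0$. It is at least $2e^{-1/10}>3/2$ otherwise. The difference thus has the correct sign and magnitude at least $RK^k/9$. By (B.4), this dominates both the error and $\theta_{k+1}^{\beta'}=O(\theta_k^{\beta'})$. Also, $|T(\theta_{k+1})|\le2\theta_k$.

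In stage $1$, $T$ moves by $O(\omega)$. In stage $2$, the reset rules let us apply (B.2) to both $T$ and $-T$, so $T(\theta_{k+1})=O(\omega)$. This proves (I4).

**Step 5: Keepers and lamps.** Throughout the phase, every keeper satisfies

$$
z(\theta)\ge z(\theta_k)+\mu(\theta-\theta_k)-O(\omega).
$$

This gives (i) and the first half of (I5). A lamp gains at most $2\mu^2\lambda+O(\omega)$, which gives the second half.

In stage $0$, lamps obey the same lower bound as keepers. They start at or above $-2\mu\theta_k$, so they are positive for $\theta\ge4\theta_k$.

In stage $1$, their pumps fire $O(\omega)$. Each lamp is then at most $3\mu^2\theta_k-(\theta-\theta_k)+O(\omega)$, which is below $-\theta_k$ for $\theta\ge4\mu^2\theta_k$. Since $\theta_{k+1}/2\ge2K\theta_k\ge4\mu^2\theta_k$, statement (ii) follows.

**Step 6: Halting.** If $\mathcal M$ halts, Step 2 shows that all tokens are at most $-\theta_*^\beta$ at time $\theta_*$. Until a token reaches $0$, every nonempty guard fails. Each token is then at most

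$$
-\theta_*^\beta-(\theta-\theta_*)+O(\theta^\gamma).\tag{B.5}
$$

Since $\theta^\gamma\le\theta_*^\gamma+\theta_*^{\gamma-1}(\theta-\theta_*)$, this is negative for all $\theta\ge\theta_*$ when $R$ is large. No token ever reaches $0$, so the pumps fire only $O(\theta^\gamma)$ after $\theta_*$. The keepers' leaks then give (iii). ∎

## Appendix C. Networks with a Strict Optimum

*Proof of Theorem 1.* Take $a=0$ and the rule system of Section III-D with $2\rho+3$ keepers. The number of lamps, $N_{\rm lamp}$, is chosen below. Define $p$ as in Appendix A with $\kappa^2=24\sigma^2$. Put $\Delta_0=p\eta<1$, so that $\theta=R+\Delta_0t$.

**The network.** We modify the network of Section III-C in three ways.

1. Delete the motors, floors and ceilings of the leak rules. Give every token, keeper and lamp the gap $\Delta_0$ instead.
2. Call the other sources (cells, comparator and remaining motors) *protected*. If there are $N_{\rm pr}$ of them, give each the gap $\Delta=\Delta_0/N_{\rm pr}$.
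3. For each protected source $s$, add a *compensating link* with premium $\Delta$ and capacity $\rho_s+1$. It lies on path $0$ of $s$ and on path $1$ of every keeper.

Each motor now uses three shared links, so its variance is indeed $24\sigma^2$. The compensating link of $s$ has excess

$$
\sum_{j\text{ keeper}}x_j-x_s-1.\tag{C.1}
$$

Let $x^*$ send all traffic along the paths labeled $0$. Every remaining guard requires a positive token, so $D_r\ge1$ at $x^*$. By (4) and (C.1), no link exceeds its capacity there. All gaps are positive, so $x^*$ is a strict optimum, and the constant in (3) is $C^*$.

**The computation.** While all keepers have $y_j\ge0$, the excess (C.1) is at least $1/2$. Hence $\chi_e=1$ on all compensating links. Let $\tilde y$ equal $y$ until a keeper first reaches $0$. From then on, let it solve (2), with the same noise, but with $\chi_e$ replaced by $1$ on those links.

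For $\tilde y$, the gap of each protected source is canceled exactly at all times. Tokens and lamps have the additional drift $-\Delta_0$, and keepers have the additional drift $-2\Delta_0$. Define the leak rules to fire at rate $1$ in the variable $\theta$ for tokens and lamps, and at rate $2$ for keepers. These rules satisfy (R2)–(R4), and (A.1) and (A.2) hold for $\tilde y$.

Appendix A now shows that $\tilde y$ yields a run on a good event of probability at least $1-\delta$. Its constant $\Gamma$ does not depend on $R$. Let $y^0$ be the standard start with a large integer $R\ge R_0$, and work on this event. By Proposition 2(i), the keepers stay positive throughout every phase. Thus $y=\tilde y$ for as long as the machine runs.

**Proof of (a).** The computation has $3N$ phases. It ends at time

$$
t_*=(\theta_*-R)/\Delta_0\ge(4K)^{3N}-1\ge2^N .
$$

Until then, each keeper sends at least $1/2$ on path $1$. This proves the lower bound.

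We now follow the true process after $t_*$. Until some token reaches $0$, no floor is above capacity. The compensating premium never exceeds the gap, so each motor satisfies $dy_r\le-dQ_r+dM_r$. Moreover, $Q_r$ increases only where $y_r>0$. Integrating up to the last time in $[t_*,t]$ at which $y_r\ge0$, if there is one, gives

$$
Q_r(t)-Q_r(t_*)\le|y_r(t_*)|+2\max_{t'\le t}|M_r(t')|=O(\theta^\gamma).\tag{C.2}
$$

By (2), every token is bounded above by an expression of the form (B.5). After a further computable increase of $R$, no token ever reaches $0$. Hence (C.2) holds for all $t\ge t_*$.

It follows that each keeper satisfies $y_j(t)\le-\Delta_0t+o(t)$. Eventually the keepers' total flow on path $1$ stays below $1$. By (C.1), all compensating premiums then vanish. Every source now has $y_s(t)=-\Delta_st+o(t)$, so $X(t)\to x^*$.

**Proof of (b).** The keepers stay positive forever. By (3), $C(X(t))-C^*\ge\Delta_0/2$ for all $t$, which gives the first inequality.

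For the second, split the nonconstant terms of (3) into two groups. The first contains the lamps' gaps and the floors and ceilings of the lamps' pump rules. The second contains all other terms.

The second group is bounded by a computable constant $C_1$ that does not depend on $N_{\rm lamp}$. Indeed, the protected gaps and compensating links contribute at most $N_{\rm pr}\Delta(3\rho+3)=\Delta_0(3\rho+3)$. The number and size of its remaining terms do not involve the lamps. Choose $N_{\rm lamp}>2C_1/\Delta_0$. This choice precedes those of $\Delta$, $\Gamma$ and $R$, so there is no circularity.

Consider the mean of $C-C^*$ over $\theta\in[\theta_{k+1}/2,\theta_{k+1}]$, and apply Proposition 2(ii).

- In stage $0$, the lamps are positive, so the mean is at least $N_{\rm lamp}\Delta_0/2>C_1$.
- In stage $1$, the lamps' flows on path $1$ tend to zero as $k\to\infty$. Their pump rules have $Q_r$-increments $O(\theta_k^\beta)$, and by (A.4) the same holds for $F_r$. A floor or ceiling contributes at most $\rho\chi_e$ to (3). The mean is therefore at most $C_1+o(1)$.

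If $\bar C(t)$ had a limit, these means would converge, because $\theta$ is an affine function of $t$. They do not, and $\bar C$ is bounded, so $\liminf\bar C<\limsup\bar C$. ∎

## Appendix D. Heating Schedules

*Proof of Theorem 2.* Use the unmodified network of Section III-C for the rule system of Section III-D, with one keeper and no lamps. By (3) and (4), every state whose motor flows lie in $[1/2,\rho/2]$ is optimal.

Take the standard start with $R\ge R_0$, and let $s$ be the keeper. Propositions 1 and 2 apply with probability at least $1-\delta$. If $\mathcal M$ does not halt, then $y_s\ge\theta/4$ forever. If it halts, then $y_s\le-\theta/2$ eventually. Since

$$
\eta(t)\theta(t)\ge p\eta_0^2(1+t)^{1-2a}\to\infty,
$$

the flow $x_s$ tends to $1$ in the first case and to $0$ in the second. ∎

*Proof of Proposition 3.* Let $x^\dagger$ be the stated minimizer. We use the energy function of [1, App. C], namely $V=\eta^{-1}D_{\rm KL}(x^\dagger,X)$. Itô's formula gives

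$$
dV=(1/\eta)'\,[h(x^\dagger)-h(X)]\,dt-\langle\pi(X),X-x^\dagger\rangle\,dt+O(\eta)\,dt+d\xi,
$$

where $\xi$ is a continuous martingale with quadratic variation $O(t)$. By convexity, the inner product is at least $C(X)-C^*$.

Fix $u>0$. By compactness, there is a constant $c$ such that

$$
h(x^\dagger)-h(x)\le u+c\,(C(x)-C^*)
$$

for all states $x$. Since $0\le(1/\eta)'\to0$, the first two drift terms eventually sum to at most $u\,(1/\eta)'$. The law of the iterated logarithm then gives, almost surely,

$$
V(t)\le u/\eta(t)+O(t^{1-a})+O\big(\sqrt{t\log\log t}\big).
$$

Multiplying by $\eta(t)$ and using $a>1/2$, we obtain $\limsup D_{\rm KL}(x^\dagger,X(t))\le u$. As $u$ was arbitrary, $X(t)\to x^\dagger$. ∎
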